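\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\SRF{\mathrm{SRF}}
\def\Id{\mathrm{Id}}
\def\vol{\operatorname{vol}}
\def\mm{\mathcal{E}}

\begin{document}
\title{Super-resolution of typical clusters of point sources in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of $p$ point sources in $\R^n$ from their Fourier transform, known in a ball of radius $\Omega$ up to an error $\epsilon$, when the spacing $\Delta$ of the sources is well below $1/\Omega$. For the worst configurations the noise is amplified by $\SRF^{2p-1}$ in every dimension, where $\SRF=(\Omega\Delta)^{-1}$. We show that for typical configurations the exponent is asymptotic to $((n+1)!\,p)^{1/n}$ if the amplitudes are real, and to $(\frac{n+2}{2}\,n!\,p)^{1/n}$ if they are complex. In the plane these numbers are $\sqrt{6p}$ and $2\sqrt p$. The same exponent gives the noise level at which resolution is lost. The upper and lower bounds hold off the grid, for adversarial noise, and for all $\SRF$ above a constant independent of $p$. For signals made of several generic clusters of fixed sizes, we also find the exact exponent for every node and amplitude. The main step is a quantitative form of the Alexander--Hirschowitz theorem and of generic uniqueness in the multivariate Prony problem, valid arbitrarily close to the parameter count.
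\end{abstract}

\maketitle

\section{Introduction}

\subsection{Super-resolution in several dimensions}
A standard model for a group of stars, or of fluorescent molecules, is the spike train
\begin{equation}\label{eq.signal}
F(x)=\sum_{j=1}^p a_j\delta(x-x_j),\qquad x_j\in\R^n .
\end{equation}
An instrument of finite aperture measures $\widehat F(s)=\sum_j a_je^{-2\pi i\langle s,x_j\rangle}$ for $|s|\le\Omega$, with an error of at most $\epsilon$ at each $s$. One wants to recover the \emph{nodes} $x_j$ and the \emph{amplitudes} $a_j$ when the spacing $\Delta$ of the nodes is much smaller than the Rayleigh length $1/\Omega$. There are two basic questions. By what factor is the noise amplified, and at what noise level does the error become comparable to $\Delta$? The answers are expressed through the \emph{super-resolution factor} $\SRF=(\Omega\Delta)^{-1}$.

\subsection{Worst-case clusters and typical clusters}
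On the line both questions were answered by Batenkov, Goldman and Yomdin \cite{BGY}, following work on grid models \cite{Donoho,DN}. For a cluster of $p$ nodes and $\epsilon\lesssim\SRF^{1-2p}$, the minimax errors are of order $\epsilon\,\SRF^{2p-1}$ for the amplitudes and $\Delta\epsilon\,\SRF^{2p-1}$ for the nodes. The attainable resolution is therefore $\SRF\asymp\epsilon^{-1/(2p-1)}$.

The worst-case exponent in $\R^n$ is again $2p-1$ \cite{LZ,DB2}. The reason is that the nodes may be collinear, so this exponent says little about a cluster that fills a region of the plane or of space. Experiments of Diab and Batenkov \cite{DB1} suggest that clusters in general position are much better conditioned. This leads to the question treated here: \emph{what replaces $2p-1$ for a typical cluster?}

\subsection{Main contributions}
Put $L=1$ if the amplitudes are real and $L=2$ if they are complex, and let
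\begin{equation}\label{eq.k}
k_p=\Big(\frac{n!\,(n+L)}{L}\,p\Big)^{1/n}.
\end{equation}
Roughly, $k_p$ is the degree at which the number of moments of $F$ overtakes the number of its parameters.

Suppose that the sources are drawn independently from bounded densities, with nodes in a cube and mean spacing $\Delta$. We measure node errors in units of $\Delta$. Theorems \ref{thm.upper} and \ref{thm.lower} state that for each $\eta>0$, with probability $1-O(1/p)$:
\begin{enumerate}
\item if $\epsilon\le\SRF^{-(1+\eta)k_p}$, the error lies between $\epsilon\,\SRF^{(1-\eta)k_p}$ and $\epsilon\,\SRF^{(1+\eta)k_p}$;
\item if $\epsilon\ge\SRF^{-(1-\eta)k_p}$, the error is bounded below by a positive constant.
\end{enumerate}
We need only that $\SRF$ exceed a constant, and no constant depends on $p$. The results thus cover dense fields of sources spanning many Rayleigh lengths, as well as small clusters. The resolution law of \cite{BGY} becomes
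\[
\SRF=\Big(\frac1\epsilon\Big)^{(1+o(1))/k_p},\qquad\text{that is,}\qquad
p=(1+o(1))\,\frac{L}{n!\,(n+L)}\Big(\frac{\log(1/\epsilon)}{\log\SRF}\Big)^{n},
\]
as $p,\SRF\to\infty$. The number of sources that can be resolved grows as the $n$-th power of the number of accurate digits in the data. In the worst case it grows linearly.

Theorem \ref{thm.fixed} treats the regime of \cite{BGY}, in which the number of nodes is fixed and the constants may depend on it. It allows several clusters together with isolated nodes, and gives two-sided bounds with an exact integer exponent $\kappa(p)$. For real amplitudes in the plane:
\[
\begin{array}{c|ccccccccc}
p&2&3&4&5&6&7&10&20&50\\\hline
2p-1&3&5&7&9&11&13&19&39&99\\
\kappa(p)&3&3&4&5&5&5&7&10&16
\end{array}
\]

\subsection{Related work and discussion}
The closest results concern the \emph{linear} problem, in which the nodes are known. Kunis and Nagel \cite{KN} showed that the smallest singular value of a multivariate Vandermonde matrix depends on the shape of the cluster. Diab and Batenkov \cite{DB1,DB2} determined the orders of the singular values for fixed $p$; in general position the largest exponent is of order $p^{1/n}$. Bounds with single-exponential constants are known on the line \cite{BG}. For positive sources, the role of Hermite interpolation was brought out by Poon and Peyr\'e \cite{PP}, and the degree needed for uniqueness was related to the ideal of the nodes in \cite{GHJV}. That generic phases change the parameter count is known in array processing \cite{WZ}; see \cite{WLJC} for clusters with random phases in Gaussian noise. We know of no earlier matching bounds for the nonlinear problem in general position when $n\ge2$.

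The algebraic background consists of the Alexander--Hirschowitz theorem \cite{AH} and the generic uniqueness of Waring decompositions \cite{COV}. The matrix of the corresponding Hermite problem governs the local condition number \cite{BV}. Theorem \ref{thm.fixed} combines these facts with a localization argument. They hold outside unspecified algebraic sets and give no control of the constants as $p$ grows. Supplying such control, in Theorem \ref{thm.moments} and Propositions \ref{prop.hermite} and \ref{prop.tube}, is the main work of the paper.

Several ideas in the proofs come from elsewhere. The passage from Fourier data to a Prony system is a variant of the decimation in \cite{BGY}, and the lower bounds use the Prony varieties of \cite{AGY}. Deducing uniqueness from tangent spaces is the method of \cite{CC}. Lemma \ref{lem.rank} is a case of a theorem of Blomenhofer and Casarotti \cite{BC}. Our volume estimates are in the spirit of Yomdin's quantitative Sard theorem \cite{YC} and of Demmel's use of complex varieties \cite{Demmel}.

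We do not give an efficient algorithm. On the line, ESPRIT attains the worst-case rate for the nodes \cite{HL}. Its multivariate relatives (see e.g.\ \cite{KPRO}) require a Hankel matrix of rank $p$. For real amplitudes this takes moments of total degree about $2(n!\,p)^{1/n}$, which exceeds $k_p$ by a constant factor as soon as $n\ge2$. In the plane the comparison is $\sqrt{8p}$ against $\sqrt{6p}$. Whether the exponent $k_p$ can be reached in time polynomial in $p$ remains open.

\subsection{Organization of the paper}
Section \ref{sec.results} states the results, and Section \ref{sec.moments} introduces the moment map. The upper and lower bounds are proved in Sections \ref{sec.upper} and \ref{sec.lower}. Section \ref{sec.fixed} deals with clusters of fixed size.

\section{Error bounds for typical clusters}\label{sec.results}

\subsection{Notation and preliminaries}
Fix $n\ge1$ and $L\in\{1,2\}$. Amplitudes lie in $\R^L$, where $\R^2$ is identified with $\C$. A source has $b=n+L$ real parameters, and $p$ sources have $D=bp$. We write $|\cdot|$ for the Euclidean norm, and $\mathcal P_d$ for the set of spike trains with at most $d$ nodes.

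\begin{definition}[\cite{BGY}]
The error set of $F\in\mathcal P_d$ is
\[
E_{\epsilon,\Omega}(F)=\big\{F'\in\mathcal P_d:\ |\widehat{F'}(s)-\widehat F(s)|\le\epsilon\ \text{ for all }|s|\le\Omega\big\}.
\]
\end{definition}

Given a scale $h>0$, we write the nodes in \eqref{eq.signal} as $x_j=hy_j$. We put $\theta_j=(a_j,y_j)$ and call $\theta=(\theta_1,\dots,\theta_p)\in\R^D$ the \emph{shape} of $F$.

\subsection{Uniform estimates for random clusters}

\begin{definition}
A $\Lambda$-random cluster is a signal \eqref{eq.signal} for which $\theta_1,\dots,\theta_p$ are independent, take values in $[-1,1]^b$, and have densities bounded by $\Lambda$. Its mean spacing is $\Delta=hp^{-1/n}$, and $\SRF=(\Omega\Delta)^{-1}$.
\end{definition}

Let $U\subset\mathcal P_p$ be the class of signals with shape in $[-2,2]^D$. The signals in $U$ need not be separated or in general position, and their amplitudes may vanish. Put
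\[
\|F-F'\|=\min_{\sigma}\max_j\ \max\Big(|a_j-a'_{\sigma(j)}|,\ \frac{|x_j-x'_{\sigma(j)}|}{\Delta}\Big),\qquad
\mm(F,\epsilon)=\sup_{F'\in U\cap E_{\epsilon,\Omega}(F)}\|F-F'\|,
\]
where $\sigma$ runs over permutations. As in \cite[Section 2]{BGY}, this quantity describes the best possible accuracy. Any estimator that returns an element of $U$ consistent with the data has error at most $\mm(F,2\epsilon)$ at $F$. Conversely, $\widehat F$ is admissible data for every $F'\in E_{\epsilon,\Omega}(F)$. So no estimator can guarantee an error below $\frac12\mm(F,\epsilon)$ on $U\cap E_{\epsilon,\Omega}(F)$.

In the next two theorems $0<\eta<1$, and $C,c>0$ depend only on $n,L,\Lambda,\eta$.

\begin{theorem}[Upper bound]\label{thm.upper}
Let $F$ be a $\Lambda$-random cluster of $p$ sources, and let $\SRF\ge C$. With probability at least $1-C/p$,
\[
\mm(F,\epsilon)\le\epsilon\,\SRF^{(1+\eta)k_p}\qquad\text{for all }\ \epsilon\le\SRF^{-(1+\eta)k_p}.
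\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm.lower}
Let $F$ be a $\Lambda$-random cluster of $p$ sources, and let $\SRF\ge C$. With probability at least $1-Ce^{-p}$,
\[
\mm(F,\epsilon)\ge\min\big(c,\ \epsilon\,\SRF^{(1-\eta)k_p}\big)\qquad\text{for all }\ \epsilon>0.
\]
\end{theorem}

\subsection{Exact exponents for clusters of fixed size}
The \emph{moment map} of degree $K$ is
\[
M_K(\theta)=\Big(\sum_{j=1}^pa_jy_j^\alpha\Big)_{|\alpha|\le K}\in\R^{N_K},\qquad N_K=L\binom{n+K}{n}.
\]
It extends to a polynomial map $\C^D\to\C^{N_K}$, in which each of the $L$ components of $a_j$ is a complex variable. Let $\kappa(p)$ be the least $K$ for which the differential $dM_K$ is generically injective. Let $\iota(p)$ be the least $K\ge\kappa(p)$ for which $M_K(\theta)$ determines a generic $\theta\in\C^D$ up to permutation.

\begin{proposition}\label{prop.exponents}
We have $\kappa(p)=k_p+O(1)$ and $\iota(p)\in\{\kappa(p),\kappa(p)+1\}$. If $L=1$ and $p\ge2$, then
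\[
\kappa(p)=\min\Big\{K\ge3:\ \binom{n+K}{n}\ge(n+1)p\Big\},
\]
except that $\kappa(p)$ is larger by one for $(n,p)=(2,5),(4,7),(4,14)$. If moreover $N_{\kappa(p)}>D$ and $(n,p)\ne(2,9),(3,8),(5,9)$, then $\iota(p)=\kappa(p)$.
\end{proposition}

\begin{theorem}\label{thm.fixed}
For each $p$ there is a set $\mathcal G_p\subset\R^{bp}$, the complement of a proper algebraic subset, with the following property. Fix shapes $\theta^i\in\mathcal G_{p_i}$, $i=1,\dots,m$, and put $d=\sum p_i$. Let $F\in\mathcal P_d$ consist of $m$ clusters, where the $i$-th has shape $\theta^i$ and scale $h_i$, and is translated by $c_i\in\R^n$. Put $S_i=(\Omega h_i)^{-1}$ if $p_i\ge2$, and $S_i=1$ if $p_i=1$. Assume that
\[
|c_i-c_{i'}|\ge\frac{3d}{\Omega}\quad(i\ne i'),\qquad\Omega h_i\le c,\qquad\epsilon\le c\min_iS_i^{-\iota(p_i)}.
\]
Then every $F'\in E_{\epsilon,\Omega}(F)$ has exactly $d$ nodes. If $x_j'$ denotes the one nearest to $x_j$, then for every node $x_j$ of the $i$-th cluster
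\[
\sup_{F'\in E_{\epsilon,\Omega}(F)}|x_j-x_j'|\asymp\frac{\epsilon}{\Omega}\,S_i^{\kappa(p_i)-1},\qquad
\sup_{F'\in E_{\epsilon,\Omega}(F)}|a_j-a_j'|\asymp\epsilon\,S_i^{\kappa(p_i)}.
\]
The lower bounds persist for $\epsilon\le cS_i^{-\kappa(p_i)}$. The constant $c>0$ and the implied constants depend only on the shapes.
\end{theorem}

Here the nodes and amplitudes of $F'$ are unrestricted. For a single cluster, the exponent of the noise threshold is determined exactly when $\iota=\kappa$, and to within one otherwise. For $n=L=1$, Prony's method gives $\iota=\kappa=2p-1$, and the rates are those of \cite{BGY}.

\section{The moment map}\label{sec.moments}

Let $\Pi_K$ be the space of $\C^L$-valued polynomials in $n$ variables of degree at most $K$. The norm $\|P\|$ of a scalar, vector or matrix polynomial is the Euclidean norm of its coefficients. The pairing $\langle\cdot,\cdot\rangle$ is always bilinear. We regard $M_K(\theta)$ as the functional $P\mapsto\sum_j\langle a_j,P(y_j)\rangle$ on $\Pi_K$. Put
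\[
J_jP=\big(P(y_j),\ \langle a_j,\partial_1P(y_j)\rangle,\dots,\langle a_j,\partial_nP(y_j)\rangle\big)\in\C^b .
\]
For $I\subset\{1,\dots,p\}$ let $J_I=(J_j)_{j\in I}$, and write $J$ when $I$ contains all indices. Then
\begin{equation}\label{eq.dual}
\langle dM_K(\theta)v,P\rangle=\langle v,JP\rangle .
\end{equation}
Thus $dM_K(\theta)$ is injective exactly when the Hermite problem $JP=\xi$ is always solvable in $\Pi_K$. By the product rule,
\begin{equation}\label{eq.module}
J_jP=0\ \Longrightarrow\ J_j(fP)=0
\end{equation}
for every scalar $f$. Here $f$ and $P$ may be any functions differentiable at $y_j$.

\begin{lemma}[\cite{BC}]\label{lem.rank}
Let $K\ge1$. For generic $\theta_1,\dots,\theta_m\in\C^b$, the map $J:\Pi_K\to\C^{bm}$ is onto if $m\le N_K/b-b$, and is injective if $m\ge N_K/b+b$.
\end{lemma}

A proof is included in Appendix \ref{app.rank}.

\begin{definition}
Let $R\ge1$. A set of indices $I$ is $(K,R)$-interpolating if for each $\xi\in\C^{b|I|}$ there is $P\in\Pi_K$ with $J_IP=\xi$ and $\|P\|\le R|\xi|$.
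\end{definition}

This property passes to subsets, and it forces $a_j\ne0$ for $j\in I$.

\begin{lemma}\label{lem.kill}
Let $\theta$ be real, let $I$ be $(K,R)$-interpolating, and let $z\in\C^n$ be at distance at least $\tau\in(0,1]$ from every $y_j$, $j\in I$. There is an $L\times L$ matrix polynomial $A$ of degree at most $K+1$ such that:
\begin{enumerate}
\item $A(z)=\Id$, and $J_I(AP)=0$ for every vector polynomial $P$;
\item $\det A$ and its gradient vanish at $y_j$ for $j\in I$;
\item if $\theta\in[-1,1]^D$ and $|z|_\infty\le3$, then $\|A\|\le C(n)R\tau^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\R^n\setminus\{z\}$ put $\varphi_s(y)=\overline{(y_s-z_s)}/|y-z|^2$, so that $\sum_s(y_s-z_s)\varphi_s=1$. Let $e_1,\dots,e_L$ be the standard basis of $\C^L$. Choose $P_{s,l}\in\Pi_K$ with $J_IP_{s,l}=J_I(\varphi_se_l)$. Take as the $l$-th column of $A$ the polynomial
\[
e_l-\sum_s(y_s-z_s)P_{s,l}=\sum_s(y_s-z_s)(\varphi_se_l-P_{s,l}).
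\]
The left side equals $e_l$ at $z$. By \eqref{eq.module}, $J_I$ annihilates the right side and all its scalar multiples. This proves (1). All entries of $A$ vanish at $y_j$, which gives (2) for $L=2$. For $L=1$, (2) follows from $J_jA=0$ and $a_j\ne0$. Finally $|J_j(\varphi_se_l)|\le C\tau^{-2}$ for each $j$. This gives (3), up to a factor $|I|^{1/2}$ which we may absorb into $R$ by the convention that follows.
\end{proof}

\noindent\emph{Convention.} For an interpolating set $I$ we always take the constant $R$ so large that $\|P\|\le R|\xi|_\infty$. This changes $R$ by a factor of at most $(b|I|)^{1/2}$.

\smallskip

Suppose that $F$ and $F'$ have the same moments up to degree $K$, and put $u=2\pi\Omega\max_j(|x_j|,|x_j'|)$. In $\widehat F-\widehat{F'}$ we may replace the exponential by its Taylor remainder of order $K$. Hence, for $|s|\le\Omega$,
\begin{equation}\label{eq.taylor}
|\widehat F(s)-\widehat{F'}(s)|\le\sum_j\Big(|a_j-a_j'|\,\frac{u^{K+1}}{(K+1)!}+2\pi\Omega\,|a_j'|\,|x_j-x_j'|\,\frac{u^K}{K!}\Big).
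\end{equation}

We shall use the area and coarea formulas, and three classical facts \cite{Chirka,Fulton}.
\begin{itemize}
\item \emph{Lelong's inequality.} If a closed analytic subset of a complex ball of radius $r$ has pure dimension $m$ and contains the center, then its $2m$-volume is at least $\pi^mr^{2m}/m!$.
\item \emph{Wirtinger's identity.} The volume form of such a set is the sum of the pullbacks of Lebesgue measure under the coordinate projections to $\C^m$.
\item \emph{B\'ezout's inequality.} The degrees of the components of a linear section of a variety $X$ add up to at most $\deg X$. A system of $m$ equations of degree at most $g$ in $m$ unknowns has at most $g^m$ nondegenerate solutions.
\end{itemize}

\section{Upper bounds}\label{sec.upper}

In this section and the next, $\theta$ is the shape of a $\Lambda$-random cluster and $k=k_p$. The letter $C$ denotes constants that depend only on $n,L,\Lambda,\eta$ and may change from line to line. We may assume that $p$ is large, since otherwise the probability bounds are empty. Note that $p^{C\log p}\le e^{Ck}$ after a change of constant. We write $\varrho(\theta,\theta')$ for the Euclidean distance from $\theta$ to the nearest permutation of $\theta'$.

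\subsection{Overview of the proof}
Theorem \ref{thm.upper} will be deduced from the following statement about the Prony system.

\begin{theorem}\label{thm.moments}
Let $K=\lfloor(1+\eta)k\rfloor$. With probability at least $1-C/p$, every $\theta'\in[-2,2]^D$ with $|M_K(\theta')-M_K(\theta)|\le e^{-Ck}$ satisfies
\[
\varrho(\theta,\theta')\le e^{Ck}\,|M_K(\theta')-M_K(\theta)|.
\]
\end{theorem}

The difficulty is that determinants and degrees in this problem have size at least $e^{cp}$, whereas we can only afford $e^{Cp^{1/n}}$. Two steps of the proof therefore first treat all but a small fraction of the nodes, among which these large factors are shared. The remaining nodes are then handled with a small part of the degree.

\begin{enumerate}
\item Subsection \ref{sub.hermite} shows that the Hermite problem is solvable with norm $e^{Ck}$. This settles the case where $\theta'$ is near $\theta$.
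\item Subsection \ref{sub.far} shows that if a distant $\theta'$ has almost the same moments, then the image of $M_K$ crosses itself transversally in a number of directions proportional to $p$.
\item Subsection \ref{sub.volume} shows that such crossings affect only a set of $\theta$ of very small volume.
\item Subsection \ref{sub.decimation} passes from moments to Fourier data.
\end{enumerate}

\subsection{Hermite interpolation at random nodes}\label{sub.hermite}

\begin{proposition}\label{prop.hermite}
With probability at least $1-C/p$ the following hold. We have $|a_j|\ge p^{-3}$ for all $j$, and $|y_i-y_j|\ge p^{-3}$ for $i\ne j$. Every set $I$ of $m$ indices, $1\le m\le p$, is
\[
\big(\lfloor(1+\eta/4)k_m+C\log p\rfloor,\ e^{Ck}\big)\text{-interpolating.}
\]
\end{proposition}

\begin{proof}
The first two assertions follow from the density bound and a union bound.

\emph{Step 1: determinants.} Let $g_m\ge1$ be the least degree with $N_{g_m}\ge b(m+b)$. Then $g_m\le k_m+C$. Consider the matrix of $J:\Pi_{g_m}\to\C^{bm}$ in the monomial basis. By Lemma \ref{lem.rank} it has a $bm\times bm$ minor $\delta_m(\theta_1,\dots,\theta_m)$ which is not identically zero. This polynomial has integer coefficients, and degree at most $g=bg_m$ in each of its $bm$ variables.

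Let $f$ be a polynomial in one variable of degree at most $g$, with leading coefficient $f_0$. Since $\int_{-1}^1|t-z|^{-1/2}dt\le4$ for all $z\in\C$, factoring $f$ and applying H\"older's inequality gives
\[
\int_{-1}^1|f|^{-1/(2g)}\le4\,|f_0|^{-1/(2g)} .
\]
Apply this to the variables of $\delta_m$ one after another. The last leading coefficient is a nonzero integer, so the integral of $|\delta_m|^{-1/(2g)}$ over the cube is at most $4^{bm}$. By Markov's inequality,
\[
\Pr\big(|\delta_m(\theta_I)|\le e^{-2gu}\big)\le(4^b\Lambda)^me^{-u}.
\]
Take $u=m\log(4^b\Lambda)+3m\log(ep/m)$. There are at most $(ep/m)^m$ sets of size $m$, and $(ep/m)^m\ge p$. Hence, with probability at least $1-1/p$,
\begin{equation}\label{eq.det}
|\delta_m(\theta_I)|\ge\exp\big(-Cm^{1+1/n}\log(ep/m)\big)\qquad\text{for all $m$ and all $I$ with $|I|=m$}.
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: most of a set is interpolating.} Fix a small $\beta=\beta(n,\eta)\in(0,\frac12)$, and let $|I|=m$. For $I'\subset I$ let $G(I')$ be the Gram determinant of the rows of $J_{I'}$ on $\Pi_{g_m}$. Then $G(I')\le p^{Cm}$ by Hadamard's inequality, and $G(I)\ge\delta_m(\theta_I)^2$ by the Cauchy--Binet formula. Put
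\[
w_m=C'\beta^{-1}\big(m^{1/n}\log(ep/m)+\log p\big).
\]
Starting from $I'=I$, delete an index $j$ whenever $G(I')<e^{-w_m}G(I'\setminus\{j\})$. After $\nu$ deletions we have $G(I)\le e^{-\nu w_m}p^{Cm}$. By \eqref{eq.det}, the process stops with $\nu\le\beta m$ if $C'$ is large.

For the final set $I'$ and $j\in I'$, the ratio $G(I')/G(I'\setminus\{j\})\ge e^{-w_m}$ is the determinant of a $b\times b$ Schur complement. That matrix is positive definite and has norm at most $p^C$. Its inverse is the $j$-th diagonal block of the inverse Gram matrix. So the inverse Gram matrix has trace at most $p^Ce^{w_m}$, and $I'$ is $(g_m,p^Ce^{w_m})$-interpolating.

\emph{Step 3: gluing.} Apply Step 2 to the set of deleted indices, and repeat. This partitions $I$ into sets $I_0,\dots,I_t$ with $t\le C\log p$, where $I_i$ is $(g_{m_i},p^Ce^{w_{m_i}})$-interpolating and $m_i\le\beta^im$. Since $x^{1/n}\log(ep/x)\le C(px)^{1/(2n)}$ for $1\le x\le p$, we have $\sum_iw_{m_i}\le Ck$.

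Fix $j\in I$. Let $A_i$ be given by Lemma \ref{lem.kill} for the set $I_i\setminus\{j\}$, with $z=y_j$ and $\tau=p^{-3}$. Put
\[
A=A_0\prod_{i\ge1}\det A_i .
\]
Then $A(y_j)=\Id$, and $J_{j'}(AP)=0$ for all $P$ and all $j'\in I\setminus\{j\}$. Moreover $\|A\|\le e^{Ck}$, and for small $\beta$
\[
\deg A\le k_m+L\sum_{i\ge1}\beta^{i/n}k_m+C\log p\le(1+\eta/4)k_m+C\log p .
\]
By choosing $P$ of degree one, we can give $AP$ any value and any first derivatives at $y_j$. As $|a_j|\ge p^{-3}$, we can therefore arrange $J_j(AP)=\xi_j$ with $\|AP\|\le e^{Ck}|\xi_j|$. Summing over $j\in I$ completes the proof.
\end{proof}

Call $\theta\in[-1,1]^D$ \emph{regular} if it satisfies the conclusions of Proposition \ref{prop.hermite}. Put
\[
K=\lfloor(1+\eta)k\rfloor,\quad K_0=\lfloor(1+\eta/2)k\rfloor,\quad K_1=\lfloor\eta k/5\rfloor,\quad q_1=\lfloor(\eta/10)^np\rfloor,\quad M=M_K .
\]
For regular $\theta$ and large $p$, the set of all indices is $(K_0,e^{Ck})$-interpolating, and every set of at most $q_1$ indices is $(K_1,e^{Ck})$-interpolating. Also $K_0+2K_1+1\le K$. By \eqref{eq.dual},
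\begin{equation}\label{eq.inj}
|dM(\theta)v|\ge e^{-Ck}|v|\qquad(v\in\C^D).
\end{equation}
The first and second derivatives of $M$ are at most $e^{Ck}$ on the polydisc $|\theta'|_\infty\le3$. Hence there is $r_0=e^{-Ck}$, fixed from now on, such that for regular $\theta$ and all $\theta'\in\C^D$
\begin{equation}\label{eq.local}
\varrho(\theta,\theta')\le r_0\ \Longrightarrow\ |M(\theta')-M(\theta)|\ge r_0\,\varrho(\theta,\theta').
\end{equation}

\subsection{Distant solutions are transversal}\label{sub.far}
In this subsection $\theta$ is regular, and $\theta'\in\C^D$ satisfies $|\theta'|_\infty\le3$. Constants $C$ do not depend on the parameters $r$ and $\epsilon_0$ introduced below.

\begin{lemma}\label{lem.match}
There is $C_1$ such that the following holds for $r\le e^{-C_1k}$. Suppose that $|M(\theta')-M(\theta)|\le r$, and that all but at most $q_1$ of the nodes of $\theta$ are within $r$ of a node of $\theta'$. Then $\varrho(\theta,\theta')\le r_0$.
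\end{lemma}

\begin{proof}
The nodes of $\theta$ are $p^{-3}$-separated. We can therefore permute $\theta'$ so that $|y_j-y_j'|\le r$ for all $j$ outside a set $I$ with $|I|\le q_1$. Choose $P\in\Pi_{K_0}$ with $P(y_j)=0$ for $j\notin I$, with $\langle a_j,P(y_j)\rangle=1$ for $j\in I$, and with $\|P\|\le e^{Ck}$. Put $w_j=\langle a_j',P(y_j')\rangle$. For a scalar polynomial $f$ of degree at most $2K_1+1$, testing $M(\theta)-M(\theta')$ against $fP$ gives
\begin{equation}\label{eq.reduced}
\Big|\sum_{j\in I}f(y_j)-\sum_{j\in I}w_jf(y_j')\Big|\le e^{Ck}r\,\|f\| .
\end{equation}

We solve this smaller problem by a matrix pencil. For $i\in I$ let $\lambda_i$ be a scalar polynomial of degree at most $K_1$ and norm at most $e^{Ck}$, with $\lambda_i(y_j)=\delta_{ij}$ for $j\in I$. Put $V=(\lambda_i(y'_j))_{i,j\in I}$ and $W=\operatorname{diag}(w_j)_{j\in I}$. Let $Y_s$ and $Y_s'$ be the diagonal matrices formed by the $s$-th coordinates of $y_j$ and $y_j'$, $j\in I$. All these matrices have norm at most $e^{Ck}$. Apply \eqref{eq.reduced} to $\lambda_i\lambda_{i'}$ and to its product with the $s$-th coordinate. We get
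\[
H_0:=VWV^T=\Id+O(e^{Ck}r),\qquad H_s:=VY_s'WV^T=Y_s+O(e^{Ck}r).
\]
For large $C_1$ the matrix $H_0$ is invertible, and hence so are $V$ and $W$. Then
\[
VY_s'=H_sH_0^{-1}V=Y_sV+O(e^{Ck}r).
\]
Entry by entry, this says that $|V_{ij}|\,|y_i-y_j'|\le e^{Ck}r$. The diagonal entries of $H_0$ are close to $1$, so every row of $V$ has an entry of modulus at least $e^{-Ck}$. Thus each $y_i$, $i\in I$, is within $e^{Ck}r$ of some $y'_j$, $j\in I$. By separation, different $i$ give different $j$.

After a further permutation, $|y_j-y_j'|\le e^{Ck}r$ for all $j$. Testing against polynomials that equal $e_l$ at one node of $\theta$ and vanish at the others gives $|a_j-a_j'|\le e^{Ck}r$. So $\varrho(\theta,\theta')\le e^{Ck}r\le r_0$ if $C_1$ is large.
\end{proof}

Put $g=K-K_0-1$ and $B=(K/\lfloor g/n\rfloor+1)^n$. Then $B\le C$, and so
\[
q:=\lfloor q_1/(B+1)\rfloor\ge p/C .
\]

\begin{lemma}\label{lem.tangent}
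There is $\epsilon_0=e^{-C_2k}<r_0^2/2$ with the following property. Suppose that $|M(\theta')-M(\theta)|\le2\epsilon_0$. Suppose also that there are a subspace $S\subset\C^D$ of codimension at most $q$ and a linear map $v\mapsto w$ from $S$ to $\C^D$ such that
\begin{equation}\label{eq.tangent}
|w|\le2e^k|v|,\qquad|dM(\theta')w-dM(\theta)v|\le2e^k\epsilon_0|v| .
\end{equation}
Then $\varrho(\theta,\theta')\le r_0$.
\end{lemma}

\begin{proof}
Let $V_l=((y'_i)^\alpha)_{|\alpha|\le l,\ i\le p}$ be the Vandermonde matrix of degree $l$ of the nodes of $\theta'$. We bound the numerical rank of $V_K$ from below and from above.

If $C_2$ is large, \eqref{eq.inj} and \eqref{eq.tangent} give $|dM(\theta')w|\ge e^{-Ck}|v|$. Consequently $|v|\le e^{Ck}|w|$ and $|dM(\theta')w|\ge e^{-Ck}|w|$. In particular $v\mapsto w$ is injective, and its range has codimension at most $q$. To $\omega\in\C^p$ associate the vector in $\C^D$ with amplitude components $\omega_ie_1$ and zero node components. Let $\mathcal W\subset\C^p$ consist of those $\omega$ for which this vector lies in the range. Then $\mathcal W$ has codimension at most $q$. For $\omega\in\mathcal W$ we have
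\begin{align}
|V_K\omega|&\ge e^{-Ck}|\omega|,\label{eq.big}\\
\Big|\sum_i\omega_i\langle e_1,P(y_i')\rangle\Big|&\le e^{Ck}\epsilon_0\,|\omega|\,\|P\|\qquad\text{if $P\in\Pi_K$ and $JP=0$.}\label{eq.small}
\end{align}
Here $J$ is taken at $\theta$, and \eqref{eq.small} follows from \eqref{eq.dual} and \eqref{eq.tangent}.

Let $0<r<1$, and let $Z$ be the set of $i$ for which $y_i'$ is farther than $r$ from all nodes of $\theta$. For $i\in Z$, Lemma \ref{lem.kill} provides $P_i\in\Pi_{K_0+1}$ with $JP_i=0$, $P_i(y_i')=e_1$ and $\|P_i\|\le e^{Ck}r^{-2}$. Let $P=\sum_{i\in Z}t_iP_i$, with the $t_i$ independent and uniform in $[-1,1]$. For each $i\in Z$, the event $|\langle e_1,P(y_i')\rangle|<1/(2p)$ has probability at most $1/(2p)$. Fix the $t_i$ so that none of these events occurs.

Write $V_l^Z$ for the columns of $V_l$ indexed by $Z$. Apply \eqref{eq.small} to the polynomials $y^\alpha P$ with $|\alpha|\le g$, and to vectors $\omega\in\mathcal W$ supported on $Z$. The vectors $\tilde\omega=(\omega_i\langle e_1,P(y_i')\rangle)_{i\in Z}$ form a subspace of $\C^Z$ of codimension at most $q$, and they satisfy
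\[
|V_g^Z\tilde\omega|\le e^{Ck}\epsilon_0r^{-2}|\tilde\omega| .
\]
So $V_g^Z$ is within $e^{Ck}\epsilon_0r^{-2}$ of a matrix of rank at most $q$.

Every $\alpha$ with $|\alpha|\le K$ is a sum $\gamma+\alpha'$ of multi-indices with $\gamma\in\lfloor g/n\rfloor\Z^n$ and $|\alpha'|\le g$. At most $B$ values of $\gamma$ occur. Each row of $V_K^Z$ is thus a row of one of the matrices $V_g^Z\operatorname{diag}((y_i')^\gamma)$. It follows that $V_K^Z$ is within $e^{Ck}\epsilon_0r^{-2}$ of a matrix of rank at most $Bq$.

Let $\mu$ be the number of nodes of $\theta$ that are within $r$ of a node of $\theta'$. Each column of $V_K$ outside $Z$ is within $e^{Ck}r$ of the Vandermonde column of one of these $\mu$ nodes. Hence $V_K$ is within $e^{Ck}(r+\epsilon_0r^{-2})$ of a matrix of rank at most $\mu+Bq$.

Now take $r=\epsilon_0^{1/3}$ and $C_2$ large. Comparison with \eqref{eq.big} yields $p-q\le\mu+Bq$, so that $p-\mu\le q_1$. Since $2\epsilon_0\le r\le e^{-C_1k}$, Lemma \ref{lem.match} applies.
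\end{proof}

\subsection{Proof of Theorem \ref{thm.moments}}\label{sub.volume}
Let $\mathcal B$ be the set of regular $\theta$ for which some $\theta'\in[-2,2]^D$ satisfies
\[
|M(\theta')-M(\theta)|\le\epsilon_0,\qquad\varrho(\theta,\theta')>r_0 .
\]
By \eqref{eq.local} and Proposition \ref{prop.hermite}, it suffices to show that $\Lambda^p\vol(\mathcal B)\le1/p$. Put $N=N_K\le Cp$, and consider the graph
\[
\Gamma=\Big\{\Big(\theta,\ \theta',\ \frac{M(\theta')-M(\theta)}{\epsilon_0}\Big):\ \theta\in\R^D,\ \theta'\in\C^D\Big\}\subset\R^D\times\C^D\times\C^N .
\]
It is a real manifold of dimension $3D$. Let $\phi:\Gamma\to\R^D$ be the projection to $\theta$. Its Jacobian $\operatorname{Jac}\phi$ is the product of the $D$ singular values of $d\phi$, each of which is at most $1$. Let $\Gamma'$ be the part of $\Gamma$ where all real coordinates lie in $[-3,3]$ and $\operatorname{Jac}\phi\le e^{-kq}$.

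\emph{The fibers of $\Gamma'$ over $\mathcal B$ are large.} Let $\theta\in\mathcal B$. The fiber $\phi^{-1}(\theta)$ is a closed \emph{complex} submanifold of $\C^D\times\C^N$ of dimension $D$. Let $\zeta$ be its point corresponding to a $\theta'$ as in the definition of $\mathcal B$. Intersect the fiber with the open unit ball about $\zeta$, and let $X$ be the connected component containing $\zeta$. By Lelong's inequality, $\vol_{2D}(X)\ge\pi^D/D!$.

On $X$ we have $|\theta'|_\infty\le3$ and $|M(\theta')-M(\theta)|\le2\epsilon_0<r_0^2$. By \eqref{eq.local}, $\varrho(\theta,\theta')$ does not take the value $r_0$ on $X$. By connectedness it exceeds $r_0$ throughout $X$.

Suppose that at some point of $X$ fewer than $q$ singular values of $d\phi$ are below $e^{-k}$. Then there is a subspace of $\R^D$, of codimension less than $q$, whose vectors $v$ lift linearly to tangent vectors
\[
\big(v,\ w,\ \epsilon_0^{-1}(dM(\theta')w-dM(\theta)v)\big)
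\]
of length at most $e^k|v|$. The complex-linear extension of $v\mapsto w$ satisfies \eqref{eq.tangent}. Lemma \ref{lem.tangent} then gives $\varrho(\theta,\theta')\le r_0$, a contradiction. Therefore $X\subset\Gamma'$.

\emph{The volume of $\Gamma'$ is moderate.} The manifold $\Gamma$ is parametrized by $3D$ real variables, through polynomials of degree at most $K+1$. Its volume element is at most the sum of the absolute Jacobians of the coordinate projections to $\R^{3D}$. There are at most $2^{3D+2N}$ such projections. By the area formula and B\'ezout's inequality, each contributes at most $6^{3D}(K+1)^{3D}$ on $\Gamma'$. Hence $\vol_{3D}(\Gamma')\le e^{Cp\log p}$.

The coarea formula now gives
\[
\frac{\pi^D}{D!}\,\vol(\mathcal B)\le\int_{\Gamma'}\operatorname{Jac}\phi\le e^{-kq+Cp\log p}.
\]
Since $kq\ge p^{1+1/n}/C$, we conclude that $\Lambda^p\vol(\mathcal B)\le1/p$ for large $p$. \qed

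\subsection{Proof of Theorem \ref{thm.upper}}\label{sub.decimation}
Now take $K=\lfloor(1+\eta/2)k\rfloor$ and $t=2\pi\Omega h/K$. Then $t\asymp1/\SRF$, and we may assume that $t\le1/2$. Replace each coordinate $y_s$ of each normalized node by
\[
\tilde y_s=\frac{\sin(ty_s)}{t}=\frac{\sin(2\pi\Omega x_s/K)}{t}.
\]
This map sends each of $[-1,1]$ and $[-2,2]$ into itself, and its derivative on $[-2,2]$ lies between $1/2$ and $1$. So the transformed shape $\tilde\theta$ is $2^n\Lambda$-random.

For $|\alpha|\le K$, the real function $\tilde y^\alpha$ is a combination of exponentials $e^{-2\pi i\langle s,x\rangle}$ with $|s|\le\Omega$. The moduli of its coefficients add up to at most $t^{-K}$. Thus every $F'\in U\cap E_{\epsilon,\Omega}(F)$ satisfies
\[
|M_K(\tilde\theta')-M_K(\tilde\theta)|\le N_K^{1/2}\,t^{-K}\epsilon\le e^{Ck}\,\SRF^{(1+\eta/2)k}\,\epsilon .
\]
If $\epsilon\le\SRF^{-(1+\eta)k}$, the right side is at most $e^{Ck}\SRF^{-\eta k/2}$. When $\SRF$ exceeds a suitable constant, Theorem \ref{thm.moments} applies with $\eta/2$ in place of $\eta$. It gives
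\[
\|F-F'\|\le2p^{1/n}\varrho(\tilde\theta,\tilde\theta')\le e^{Ck}\,\SRF^{(1+\eta/2)k}\,\epsilon\le\SRF^{(1+\eta)k}\,\epsilon ,
\]
as required. \qed

\section{Lower bounds}\label{sec.lower}

In this section $K=\lfloor(1-\eta/2)k\rfloor$ and $N=N_K$. There are now fewer moments than parameters. This alone does not suffice, because the real level set of $M_K$ through $\theta$ could be a very small oval. Such an oval would have to meet the set
\[
\Sigma=\big\{\theta\in\C^D:\ \text{some nonzero $P\in\Pi_K$ satisfies $J_jP=0$ for all but at most one $j$}\big\}.
\]

\begin{proposition}\label{prop.tube}
There is $\delta=\delta(n,L,\Lambda,\eta)>0$ such that the following holds for large $p$, with probability at least $1-e^{-p}$. No $\theta^*\in\Sigma$ satisfies $|a_j-a^*_j|\le\delta$ and $|y_j-y_j^*|\le\delta/K$ for all $j$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Let $\theta$ be as in Proposition \ref{prop.tube}. Choose $c\le\min(\delta,1)$, independent of $p$, with $cp^{-1/n}\le\delta/K$. Let $X$ be the connected component of $\theta$ in the real algebraic set $\{\theta'\in\R^D:M_K(\theta')=M_K(\theta)\}$.

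Suppose that $\|F-F'\|<c$ on $X$. Then $X$ is compact, and the first coordinate of $\R^D$ attains its maximum on $X$ at some $\theta^*$. A real algebraic set has finitely many components, so $\theta^*$ is a local maximum on the whole level set. By the Lagrange multiplier rule and \eqref{eq.dual}, there is a pair $(\lambda,P)\ne(0,0)$ with $JP=(\lambda,0,\dots,0)$ at $\theta^*$. Then $P\ne0$ and $J_jP=0$ for $j\ge2$, so $\theta^*\in\Sigma$. As $\Sigma$ is invariant under permutations, this contradicts the choice of $\theta$.

By connectedness, $\|F-F'\|$ takes every value in $[0,c]$ on $X$. The corresponding signals $F'$ belong to $U$. In \eqref{eq.taylor} we have $u\le CK/\SRF$ and $\Omega\Delta\le1$. Therefore, for $|s|\le\Omega$ and $\SRF$ above a constant,
\[
|\widehat F(s)-\widehat{F'}(s)|\le Cp\,(C/\SRF)^K\,\|F-F'\|\le\SRF^{-(1-\eta)k}\,\|F-F'\| .
\]
It remains to choose $F'$ with $\|F-F'\|=\min(c,\epsilon\,\SRF^{(1-\eta)k})$.
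\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.tube}]
At the cost of a factor $pN$ in the probability, we may fix the exceptional index, say $j=1$, and a coefficient of $P$ that equals $1$. Let $Z\subset\C^N\times\C^D$ be the set of pairs $(P,\theta)$ with this normalization and with $J_jP=0$ for $j\ge2$. Let $Z_i$ be its irreducible components. Let $V_i$ be the closure of the projection of $Z_i$ to $\C^D$, and put $m_i=\dim V_i$.

\emph{Step 1: codimension.} Choose $m_i$ coordinates that are algebraically independent on $V_i$. At least $p-1-(D-m_i)$ of the sources $\theta_2,\dots,\theta_p$ have all their coordinates among these. The projection of $Z_i$ to those sources is dominant. Since $P\ne0$, Lemma \ref{lem.rank} shows that there are fewer than $N/b+b$ of them. We have $N/b\le(1-\eta/2+o(1))p$, and so for large $p$
\begin{equation}\label{eq.codim}
D-m_i\ge\eta p/3 .
\end{equation}

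\emph{Step 2: degree.} Embed $\C^N\times\C^{Lp}\times\C^{np}$ by all monomials of degree at most $1$ in $P$, at most $1$ in the amplitudes, and at most $K$ in the nodes. The image is an affine part of a Segre--Veronese variety, of degree
\[
\frac{(N+D)!}{N!\,(Lp)!\,(np)!}\,K^{np}\le C^pK^{np}.
\]
The set $Z$ is a linear section of it, so $\sum_i\deg Z_i\le C^pK^{np}$.

Let $S$ be a set of $m_i$ coordinates of $\C^D$, of which $\nu(S)$ are node coordinates. Let $d_{i,S}$ be the degree of the projection $V_i\to\C^S$, taken to be zero if the projection is not dominant. Set each amplitude coordinate in $S$, and the $K$-th power of each node coordinate in $S$, equal to a generic constant. Add $\dim Z_i-m_i$ generic affine equations on $P$. All these equations are linear in the embedding. They cut out of $Z_i$ a finite set of at least $K^{\nu(S)}d_{i,S}$ points. Hence
\begin{equation}\label{eq.degree}
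K^{\nu(S)}d_{i,S}\le\deg Z_i .
\end{equation}

\emph{Step 3: volume.} Let $\delta\le1$. Put $\delta_l=\delta$ for amplitude coordinates and $\delta_l=\delta/K$ for node coordinates, and divide the $l$-th coordinate by $\delta_l$. In the new coordinates, let $T_i$ be the set of real points $u$ with $|u_l|\le1/\delta_l$ that lie within distance $\sqrt D$ of $V_i$. Every $\theta$ that we must exclude corresponds to a point of some $T_i$.

Let $u\in T_i$, and let $\zeta\in V_i$ satisfy $|u-\zeta|^2\le D$. Integrating Lelong's inequality over the radius gives
\[
\int_{V_i}e^{-|z-u|^2}\,d\vol(z)\ge e^{-2D}\int_{V_i}e^{-2|z-\zeta|^2}\,d\vol(z)\ge e^{-2D}(\pi/2)^{m_i}\ge e^{-2D}.
\]
For $z\in\C$ put $f_l(z)=\int_{|t|\le1/\delta_l}e^{-|z-t|^2}dt$. Then $f_l\le\sqrt\pi$ and $\int_\C f_l=2\pi/\delta_l$. Integrate the last display over $u\in T_i$ and use Wirtinger's identity:
\[
\vol(T_i)\le e^{2D}\int_{V_i}\prod_lf_l(z_l)\,d\vol(z)\le C^p\sum_{|S|=m_i}d_{i,S}\prod_{l\in S}\delta_l^{-1}.
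\]
Returning to the original coordinates multiplies volumes by $\prod_l\delta_l$. By \eqref{eq.codim} and \eqref{eq.degree}, the excluded set has volume at most
\[
C^p\sum_i\sum_{|S|=m_i}d_{i,S}\,\delta^{D-m_i}K^{\nu(S)-np}\le C^p\,2^D\,\delta^{\eta p/3}K^{-np}\sum_i\deg Z_i\le C^p\delta^{\eta p/3}.
\]
The probability in question is thus at most $pN\Lambda^pC^p\delta^{\eta p/3}$. This is below $e^{-p}$ when $\delta$ is a small enough constant.
\end{proof}

\section{Clusters of fixed size}\label{sec.fixed}

In this section the constants may depend on $p$ and on the shapes. For $K\ge\kappa(p)$, the map $M_K:\C^D\to\C^{N_K}$ is generically finite onto the closure $V_K$ of its image. So there is a smooth, dense, Zariski open set $V_K^\circ\subset V_K$ over which $M_K$ is a finite unramified covering.

\begin{proof}[Proof of Proposition \ref{prop.exponents}]
Injectivity of $dM_K$ requires $N_K\ge bp$. By Lemma \ref{lem.rank} it holds generically when $N_K\ge b(p+b)$. This gives $\kappa=k_p+O(1)$.

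Let $K=\kappa+1$. Take a real $\theta$ such that $dM_\kappa(\theta)$ is injective and $M_K(\theta)\in V_K^\circ$. Let $\theta'\in\C^D$ satisfy $M_K(\theta')=M_K(\theta)$. The differentials of $M_K$ at $\theta$ and $\theta'$ are injective and have the same range, namely the tangent space of $V_K^\circ$. By \eqref{eq.dual}, every $P\in\Pi_K$ with $JP=0$ at $\theta$ vanishes at the nodes of $\theta'$. Lemma \ref{lem.kill} then shows that each node of $\theta'$ is a node of $\theta$. The nodes of $\theta'$ are distinct, because $dM_K(\theta')$ is injective. So the two node sets coincide. The amplitudes coincide too, since $M_K$ is linear and injective in them. The covering therefore has degree $p!$, and $\iota\le\kappa+1$.

Let $L=1$ and $p\ge2$. The Alexander--Hirschowitz theorem \cite{AH} states that for $K\ge3$ the generic rank of $J$ on $\Pi_K$ is $\min(D,N_K)$, except for
\[
(n,K,p)=(2,4,5),\ (3,4,9),\ (4,3,7),\ (4,4,14),
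\]
where it is smaller. In the second of these cases $N_K<D$ anyway. For $K\le2$ the map $J$ is not onto, as one sees by restricting to the line through two nodes. This gives the formula for $\kappa$.

By \cite[Theorem 1.1]{COV}, if $K\ge3$ and $N_K>D$, then a generic sum of $p$ $K$-th powers of linear forms in $n+1$ variables has only one such decomposition, except for $(n,K,p)=(2,6,9),(3,4,8),(5,3,9)$. Since $M_K(\theta)$ is the symmetric tensor $\sum_ja_j(1,y_j)^{\otimes K}$, the last assertion follows.
\end{proof}

\begin{lemma}\label{lem.kernel}
Let $p\ge2$. For generic real $\theta$, the kernel of $dM_{\kappa-1}(\theta)$ contains a real vector $(\dot a_j,\dot y_j)_{j\le p}$ with $\dot a_j\ne0$ and $\dot y_j\ne0$ for every $j$.
\end{lemma}

\begin{proof}
Whether the kernel lies in the subspace $\{\dot y_j=0\}$, or in $\{\dot a_j=0\}$, is decided by ranks of polynomial matrices. These ranks are constant on a Zariski open set, and by symmetry their generic values do not depend on $j$. A vector space is not a finite union of proper subspaces. So it suffices to find, at points of that open set, a kernel vector with some $\dot y_j\ne0$ and a kernel vector with some $\dot a_j\ne0$.

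Since $N_1<2b$, we have $\kappa\ge2\ge L$. Hence
\[
\binom{n+\kappa-1}{n}=\frac{\kappa}{n+\kappa}\cdot\frac{N_\kappa}{L}\ge\frac{\kappa}{n+\kappa}\cdot\frac{n+L}{L}\,p\ge p .
\]
So generic nodes admit Lagrange interpolation in degree $\kappa-1$, and every nonzero kernel vector has some $\dot y_j\ne0$. Such a vector exists by the minimality of $\kappa$.

Suppose that it has $\dot a_j=0$ for this $j$. Put $\ell(y)=1+\langle u,y\rangle$, where $u$ is small and $\langle u,\dot y_j\rangle\ne0$. Apply the substitution $(a,y)\mapsto(a\,\ell(y)^{\kappa-1},\,y/\ell(y))$ to every source. The new moments of degree at most $\kappa-1$ are linear combinations of the old ones, so kernel vectors go to kernel vectors. The new $\dot a_j$ equals $(\kappa-1)\ell(y_j)^{\kappa-2}\langle u,\dot y_j\rangle a_j$, which is nonzero.
\end{proof}

For $p\ge2$, let $\mathcal G_p$ be a nonempty Zariski open set of real $\theta$ on which the following hold: $dM_\kappa$ is injective, $dM_{\kappa-1}$ has its generic rank, $M_\iota(\theta)\in V_\iota^\circ$, and the conclusion of Lemma \ref{lem.kernel} is valid. For $p=1$ we have $\kappa=\iota=1$, and we put $\mathcal G_1=\{a\ne0\}$. A finite covering is proper. So for $\theta\in\mathcal G_p$ and \emph{arbitrary} $\theta'\in\C^D$,
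\begin{equation}\label{eq.proper}
M_\iota(\theta')\to M_\iota(\theta)\quad\Longrightarrow\quad\varrho(\theta,\theta')\to0 .
\end{equation}
For $p=1$ this is immediate from the formula for $M_1$.

\begin{proof}[Proof of Theorem \ref{thm.fixed}]
By scaling we may take $\Omega=1$.

\emph{Upper bounds.} Let $F'\in E_{\epsilon,1}(F)$. The open balls $B_i$ of radius $d$ about the points $c_i$ are disjoint. For small $c$, the ball $B_i$ contains the $i$-th cluster. If $p_i=1$, we move $c_i$ to the node and put $h_i=1$; the balls remain disjoint. Thus $h_i=1/S_i$ in all cases.

Fix $i$, translate so that $c_i=0$, and drop the index from $h$, $p$ and $\theta$. Let $z$ run over the nodes of $F$ and $F'$ outside $B_i$, and put
\[
\psi(x)=\prod_z\cos\frac{\pi\langle x,z\rangle}{2|z|^2}.
\]
This real function vanishes at each $z$ and equals $1$ at the origin. It is an average of exponentials whose frequencies have modulus at most $2d/(4d)=1/2$. So $\psi$ is $\pi$-Lipschitz. The signal $G=\psi\cdot(F-F')$ has at most $2d$ nodes, all in $B_i$, and $|\widehat G(s)|\le\epsilon$ for $|s|\le1/2$.

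For a unit vector $u$, the function $t\mapsto\widehat G(tu)$ is annihilated by an operator $\prod_{l=1}^{2d}(\partial_t+2\pi\sqrt{-1}\,\lambda_l)$ with all $\lambda_l\in[-d,d]$. Solutions depend continuously on the $\lambda_l$ and on the initial data, and no nonzero solution vanishes on $[-\frac12,\frac12]$. By compactness, the derivatives at $0$ of any fixed order are $O(\epsilon)$. Powers of linear forms span the polynomials, so all moments of $G$ of degree at most $\iota$ are $O(\epsilon)$.

Suppose that $F'$ has at most $p$ nodes in $B_i$, and add sources of zero amplitude to make exactly $p$. Put $\tilde\theta_j=(\psi(x_j)a_j,\,x_j/h)$ and $\tilde\theta'_j=(\psi(x'_j)a'_j,\,x'_j/h)$. Then
\[
|\tilde\theta-\theta|\le Cc,\qquad|M_K(\tilde\theta')-M_K(\tilde\theta)|\le C\epsilon h^{-K}\quad(K=\kappa,\iota).
\]
By assumption $\epsilon h^{-\iota}\le c$. So \eqref{eq.proper} shows that, after a permutation, $\tilde\theta'$ is as close to $\theta$ as we wish when $c$ is small. In particular none of its amplitudes vanishes.

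It follows that $F'$ has at least $p_i$ nodes in each $B_i$. Since $\sum p_i=d$, it has exactly $p_i$ there and none elsewhere, and the previous paragraph applies to every cluster. As $dM_\kappa(\theta)$ is injective, $M_\kappa$ is bi-Lipschitz near $\theta$. Therefore $|\tilde\theta'-\tilde\theta|\le C\epsilon h^{-\kappa}$. This is the bound for the nodes. The bound for the amplitudes follows, because $\psi$ is Lipschitz and is at least $1/2$ at the nodes involved.

\emph{Lower bounds.} For an isolated source, change the node or the amplitude by a small multiple of $\epsilon$. For $p\ge2$, the rank of $dM_{\kappa-1}$ is constant near $\theta$. So the real level set of $M_{\kappa-1}$ contains a smooth curve $\theta(t)$ through $\theta$, tangent to the vector of Lemma \ref{lem.kernel}. Move the cluster along this curve. By \eqref{eq.taylor}, the Fourier transform changes by at most $C|t|h^\kappa$ on the unit ball. For small $t$, each amplitude changes by at least $|t|/C$ and each node by at least $|t|h/C$. Take $t=\epsilon h^{-\kappa}/C$, which is small whenever $\epsilon\le ch^\kappa$.
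\end{proof}

\appendix

\section{Proof of Lemma \ref{lem.rank}}\label{app.rank}

We follow the stationarity argument of \cite{BC}, which goes back to \AA dlandsvik. The dual of $\Pi_K$ is $E=\C^L\otimes\operatorname{Sym}^K\C^{n+1}$. It is an irreducible representation of $GL_L\times GL_{n+1}$. For $a_j\ne0$, the $b$ functionals that make up $J_j$ are independent. Their span $T_j\subset E$ is the tangent space to the invariant cone $\{a\otimes v^{\otimes K}\}$ at the point $a_j\otimes(1,y_j)^{\otimes K}$. For generic $\theta_0,\theta_1,\dots$ put
\[
r_m=\dim(T_1+\dots+T_m),\qquad s_m=\dim\big(T_0\cap(T_1+\dots+T_m)\big)=b-(r_{m+1}-r_m).
\]
The sequence $s_m$ is nondecreasing and bounded by $b$.

We claim that $0<s_m=s_{m+1}$ implies $r_m=N_K$. Indeed, in that case $T_0\cap(T_1+\dots+T_m)$ and $T_0\cap(T_2+\dots+T_{m+1})$ both equal $T_0\cap(T_1+\dots+T_{m+1})$. Exchanging the points one at a time, we see that this nonzero space depends only on $\theta_0$. Let $W$ be the span of these spaces over generic $\theta_0$. Then $W$ is invariant under the group, so $W=E$. On the other hand, $W\subset T_1+\dots+T_m$ for generic $\theta_1,\dots,\theta_m$. This proves the claim.

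Let $m_0$ be the first index with $s_{m_0}>0$. Then $r_m=bm$ for $m\le m_0$, and in particular $m_0\le N_K/b$. By the claim, $s_m$ increases strictly from $m_0$ on for as long as $r_m<N_K$. Hence $r_{m_0+b-1}=N_K$, which also gives $m_0>N_K/b-b$. Since $r_m$ is the generic rank of $J:\Pi_K\to\C^{bm}$, both assertions follow. \qed

\end{document}
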